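\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\renewcommand{\O}{\mathcal O}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\widehat{\mathcal O}}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Orb}{\mathfrak O}
\newcommand{\Ort}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\m}{\mathfrak m}
\newcommand{\W}{\mathrm W}
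\renewcommand{\d}{\mathrm d}
\newcommand{\dH}{\mathrm d_{\mathrm H}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}}

\begin{document}\sloppy

\begin{center}
{\Large Recovering orbits of compact Lie groups from point clouds\\[2pt] at a linear rate, uniformly in the orbit}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Let a point cloud lie at Wasserstein distance $\omega$ from an $l$-dimensional orbit of a compact connected Lie group in $\R^n$. Ennes and Tinarrage recover the orbit with an error of order $\omega^{1/(4(l+3))}$, when the group is known and $\omega$ is below a threshold that depends on the geometry of the orbit. We show that a minimum-distance variant of their algorithm has Hausdorff and Wasserstein errors at most $C_n\omega$. The exponent is optimal, the group may be unknown, and the constant depends on $n$ alone. The proof rests on a Remez-type inequality: if a fixed proportion of an orbit lies within distance $r$ of another orbit, then all of it lies within distance $Cr$. We also recover the representation type and the connected symmetry group, with explicit constants and under a much weaker condition on $\omega$. Finally, $O(\log(1/\sigma))$ random samples with noise $\sigma$ determine the orbit up to $O(\sigma)$, even if a quarter of them are corrupted, and this sample size is optimal.

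\paragraph{Keywords.} Orbits of compact groups $\cdot$ Geometric inference $\cdot$ Wasserstein stability $\cdot$ Remez inequalities

\paragraph{MSC2020 codes.} 57S15 $\cdot$ 49Q22 $\cdot$ 62R30 $\cdot$ 41A17 $\cdot$ 68U05

\tableofcontents

\section{Introduction}

The rotated copies of a solid and the shifts of a periodic image are samples of orbits of compact groups. When the action is unknown, one would like to read it from the data, together with the orbit. Since an orbit is determined by finitely many parameters, this should be much easier than reconstructing an arbitrary submanifold.

The reference result on this problem is due to Ennes and Tinarrage \cite[Theorem 5.22]{ET}. Let $\O\subset\R^n$ be an orbit of dimension $l$ of a known group, let $X$ be a point cloud, and let $\omega$ be their Wasserstein distance, suitably normalized. If $\omega$ is small enough, their algorithm \texttt{LieDetect} finds a Lie algebra conjugate to a subalgebra of the symmetry algebra $\sym(\O)$. In their \emph{transitive case}, where $\sym(\O)$ has the dimension of the group, it finds the representation type, and it reconstructs the orbit with an error of order $\omega^{1/(4(l+3))}$. The exponent doubles for orthogonal representations. Their Hausdorff bound also contains the distance from $\O$ to the worst point of $X$.

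The threshold and the constants of that theorem depend on the volume of the orbit, on its reach $\tau$, on the spectral gap $\lambda$ of the \texttt{LiePCA} operator of \cite{CMP}, and on a rigidity constant attached to a bound on the weights. These quantities degenerate even when the group and the ambient dimension are fixed. The claims in the next two examples are checked in Appendix \ref{app:examples}.

\begin{example}[Torus knots]\label{ex:knots}
For $q\geq2$, let $\O_q=\{(e^{it},e^{iqt})/\sqrt2\mid t\in\R\}\subset\R^4$. These orbits of $\SO(2)$ have $\lambda\geq1/8$ and $\tau\geq1/(3q)$. They lie at Wasserstein distance less than $3/q$ from the flat torus that contains them, which is an orbit of another group and has another dimension.
\end{example}

\begin{example}[A broken symmetry]\label{ex:broken}
There is a smooth family $(\O_t)_{0\leq t\leq1}$ of free orbits of $\SU(2)$ in $\R^9$, all with identity covariance, for which $\lambda=O(t^2)$ as $t\to0^+$. Thus the gap has no lower bound in terms of $n$ for such orbits, a possibility left open in \cite[Remark 5.10]{ET}.
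\end{example}

\paragraph{Contributions and related work.}
We keep the orthonormalization step of \texttt{LieDetect}, drop the estimation of tangent spaces, and select an orbit by its Wasserstein distance to the data. Theorem \ref{th:main} then gives the following.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||l|c|c||}\hline
 & \cite[Theorem 5.22]{ET} & Theorem \ref{th:main}\\\hline
Wasserstein error & $C(\O)\,\omega^{1/(4(l+3))}$ & $4\omega$\\
Hausdorff error & $C(\O)\big(\dH(X|\O)+\omega^{1/(4(l+3))}\big)$ & $C_n\omega$\\
Two-sided errors are bounded & in the transitive case & always\\
Condition for the error bounds & at least $\omega\leq(c\lambda^2\min(1,\tau)^3)^{l+1}$ & $\omega<1/2$\\
Condition for finding the type & the same & $\omega<\lambda\tau/1000$\\
Group, $l$, bound on the weights & must be given & not needed\\\hline
\end{tabular}
\end{center}

For a minimum-distance estimator \cite{BBR}, the Wasserstein bound is a triangle inequality, once orthonormalization is known to be Lipschitz. The main work is the Hausdorff bound. For general submanifolds, a small Wasserstein distance gives only H\"older control of the Hausdorff distance, and only under a regularity assumption. For orbits we prove that
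\[
\dH(\O,\O')\leq C_n\,\W_1(\mu_\O,\mu_{\O'}),
\]
simultaneously for all closed connected subgroups of $\Ort(n)$ (Corollary \ref{cor:HW}). We also show that the estimated group is carried into the symmetry group by one orthogonal matrix close to the identity. In \cite[Remark 5.18]{ET}, such a matrix was sought outside the transitive case. For $N$ random samples, the resulting error is exponentially small in $N$, down to the noise level (Theorem \ref{th:sampling}), against $N^{-1/(4l(l+3))}$ in \cite{ET}.

We know of no earlier improvement of the theorem of \cite{ET}. Neighboring works treat exact tangent spaces \cite{CMP}, exact orbits of finite groups \cite{MV}, varieties given by a parametrization \cite{BDGMM}, or symmetries of a regression function \cite{STJJ}. General manifold estimators need a lower bound on the reach, and their minimax rates are at best polynomial in $N$ \cite{GPVW,AL}.

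Our bounds have two limitations. They concern the modified algorithm, which, like the original one, requires a global minimization. Moreover, $C_n$ comes from a compactness argument and is not explicit. All the constants in the identification of the group are explicit.

\paragraph{Technical aspects.}
Remez inequalities bound a function by its values on a set of positive measure. They are classical for polynomials \cite{BG}, and Nazarov's version for exponential sums is uniform in the frequencies \cite{Naz}. Barvinok \cite{Bar} compared maxima and moments of polynomials on orbits. These results do not apply to the distance to an orbit, because orbits have unbounded degree and may be nearly singular. We combine the Noetherian argument behind Bautin ideals \cite{FY}, an induction on slices, of the kind used for orbit spaces in \cite{EB,BDMQV}, and a transference theorem for lattices \cite{Has}. A connectedness argument then makes the bound independent of the weights. The conjugation result is a quantitative form of a theorem of Montgomery and Zippin \cite{MZ}. We prove it by the averaging method of \cite{GKR,Kaz}; see also Weinstein's result on almost invariant submanifolds \cite{Wei}, which assumes $C^1$-closeness.

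\paragraph{Outline.}
Section \ref{sec:prelim} collects the background and Section \ref{sec:algo} describes the algorithm. Section \ref{sec:theory} analyzes it and ends with the main theorem. Section \ref{sec:appli} treats random samples.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $|\cdot|_\T$ for the distance to $0$ in $\T=\R/\Z$, and $A^r$ for the closed $r$-neighborhood of a set $A$. The non-symmetric Hausdorff distance is $\dH(A|B)=\sup_{a\in A}\d(a,B)$, the symmetric one is $\dH(A,B)$, and $\W_p$ is the Wasserstein distance.

To avoid repeated extraction of subsequences, we fix a non-principal ultrafilter on $\mathbb N$. ``Almost all $k$'' refers to a member of it, and limits in $k$ are taken along it. Hence every sequence in a compact space converges. Bounds written $O(\cdot)$ hold for almost all $k$, with a constant independent of $k$.

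\subsection{Orbits and their symmetries}\label{sub:orbits}

Let $\phi$ be a representation in $\R^n$ of a compact connected Lie group $G$, with Haar measure $\mu_G$, and let $\O=\phi(G)x$ be an orbit that is not a point. Its \emph{uniform measure} $\mu_\O$ is the image of $\mu_G$. The Lie algebra of $\{P\in\mathrm{GL}_n(\R)\mid P\O=\O\}$ is denoted by $\sym(\O)$. Following \cite{ET}, a representation is \emph{almost-faithful} if its kernel is finite, and two representations are \emph{orbit-equivalent} if the Lie algebras of their images are conjugate.

The covariance of a measure is $\Sigma[\mu]=\int xx^\top\d\mu(x)$. Put $\Sigma=\Sigma[\mu_\O]$, and let $m$ be its rank, $\smin^2$ its least nonzero eigenvalue and $\Sigma^+$ its pseudo-inverse. The \emph{orthonormalized orbit} is $\Ot=\sqrt{\Sigma^+}\O$. On the span of $\O$ we have $\phi\Sigma\phi^\top=\Sigma$, so $\Sigma^{-1/2}\phi\Sigma^{1/2}$ is orthogonal there. Completing it on the orthogonal complement, we see that $\Ot$ is an orbit of an orthogonal representation $\widetilde\phi$ equivalent to $\phi$. It lies on the sphere of radius $\sqrt m$.

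Suppose now that $\phi$ is orthogonal and that $\O$ lies on the sphere of radius $R$. We attach three objects to $\O$.
\begin{itemize}
\item The \emph{symmetry group} is $\Gamma=\{P\in\Ort(n)\mid P\O=\O\}$. Its identity component is $\Gamma^0$, and $\m$ is the orthogonal complement of its Lie algebra in $\so(n)$.
\item The \emph{reach} is $\tau\in(0,R]$. If $\Pi_x$ is the projection on the normal space at $x$, then \cite[Theorem 4.18]{Fed}
\begin{equation}\label{eq:federer}
\|\Pi_x(x'-x)\|\leq\|x'-x\|^2/(2\tau)\qquad(x,x'\in\O).
\end{equation}
\item The \emph{gap} is the largest $\lambda\in(0,1]$ such that
\begin{equation}\label{eq:gap}
\int\|\Pi_xAx\|^2\,\d\mu_\O(x)\geq\lambda R^2\|A\|^2\qquad(A\in\m).
\end{equation}
\end{itemize}
The gap exists because the integral vanishes only if the flow of $A$ preserves $\O$. Up to the factor $R^2$, this integral is the quadratic form of the ideal \texttt{LiePCA} operator. If $\Sigma=I$, the linear symmetries of $\O$ form a compact group, which preserves $\mu_\O$ and is therefore orthogonal. In that case $\lambda$ is at least the eigenvalue used in \cite{ET}.

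\subsection{Connected subgroups of the orthogonal group}

Let $\Cn$ be the set of closed connected subgroups of $\Ort(n)$. For $H,K\in\Cn$, we say that $K$ \emph{envelops} $H$ if $[K,K]\subset H\subset K$. Then $H$ is normal in $K$ and $K/H$ is a torus. The next two lemmas are standard.

\begin{lemma}\label{lem:finite}
There are finitely many pairs $(S,Z)$, with $S\in\Cn$ semisimple and $Z\in\Cn$ a torus commuting with $S$, such that every $H\in\Cn$ is conjugate in $\Ort(n)$ to $ST$ for one of these pairs and a subtorus $T\subset Z$. In particular, $SZ$ envelops $ST$.
\end{lemma}

\begin{proof}
Write $H=ST$, with $S=[H,H]$ and $T$ a central torus. There are finitely many compact semisimple Lie algebras of dimension at most $n^2$, and each has finitely many orthogonal representations in $\R^n$, up to orthogonal equivalence. So $S$ can be taken from a finite list. Within the centralizer of $S$, we conjugate $T$ into a fixed maximal torus $Z$.
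\end{proof}

\begin{lemma}\label{lem:equi}
Let $(H_k)$ be a sequence in $\Cn$. After each $H_k$ is replaced with a conjugate, there is a $K\in\Cn$ that envelops almost all $H_k$ and satisfies $\mu_{H_k}\to\mu_K$ weakly.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:finite}, after conjugation some group envelops almost all $H_k$. Take such a group $K$ of least dimension. Let $\varrho$ be a nontrivial irreducible unitary representation of $K$. The integral $\int\varrho\,\d\mu_{H_k}$ is the projection on the vectors fixed by $H_k$. Since $H_k$ is normal, it vanishes unless $H_k\subset\ker\varrho$. If this inclusion held for almost all $k$, the identity component of $\ker\varrho$ would be a smaller envelope. Hence the integral tends to $0$, and the Peter--Weyl theorem concludes.
\end{proof}

We also use H\aa stad's theorem on the distance from a point to a lattice, which we state for tori.

\begin{lemma}[\cite{Has}]\label{lem:hastad}
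Let $T$ be a flat torus of dimension at most $n$, and let $t\in T\setminus\{0\}$. There is a nontrivial character $\chi\colon T\to\T$ such that $|\chi(t)|_\T\geq\Lip(\chi)\,\d(t,0)/(6n^2+1)$.
\end{lemma}

\section{Description of the algorithm}\label{sec:algo}

\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Model.} A compact connected Lie group $G$ acts on $\R^n$ through a representation $\phi$, orthogonal or not, and $\O$ is an orbit that is not a point. We observe a finite set $X\subset\R^n$, with empirical measure $\mu_X$. Its quality is measured by $\omega=\W_2(\mu_X,\mu_\O)/\smin$.
\end{minipage}}\end{center}

Connectedness is also implicit in \cite{ET}, where orbits are rebuilt by exponentiating a Lie algebra. The algorithm takes a parameter $\epsilon>0$ and a family $\mathcal H\subset\Cn$ of candidates. If nothing is known about $G$, we take $\mathcal H=\Cn$. In the setting of \cite{ET}, one has a finite list of almost-faithful orthogonal representations of $G$, one of which is orbit-equivalent to $\phi$. We may then take for $\mathcal H$ the conjugates of their images. In both cases $\widetilde\phi(G)\in\mathcal H$.

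\begin{description}
\item[Step 1: Orthonormalization.] As in \cite{ET}, set $\widetilde X=\sqrt{\Sigma[\mu_X]^+}\,\Pi^{>\epsilon}X$, where $\Pi^{>\epsilon}$ projects on the eigenspaces of $\Sigma[\mu_X]$ with eigenvalue greater than $\epsilon$. Let $\mu_{\widetilde X}$ be the image of $\mu_X$.
\item[Step 2: Closest orbit.] Minimize the \emph{score} $s(H,y)=\W_2(\mu_{\widetilde X},\mu_{Hy})$ over $H\in\mathcal H$ and $y\in\R^n$. Return $H$ and $\Oh=Hy$.
\item[Step 2': Largest group.] This variation seeks the whole group $\Gamma^0$. Given a tolerance $s_0$, return a pair $(H,y)\in\Cn\times\R^n$ of score at most $s_0$ for which $\dim H$ is largest.
\end{description}

The minimum in Step 2 is attained. Indeed, $y$ stays bounded along a minimizing sequence, $\Ort(n)$ is compact, and Lemma \ref{lem:equi} handles the case $\mathcal H=\Cn$.

\section{Theoretical guarantees}\label{sec:theory}

Section \ref{sub:ortho} shows that Step 1 is Lipschitz. It follows that an orbit with a small score is close to $\Ot$ in Wasserstein distance. We draw the consequences for the group in Section \ref{sub:rigid}, and for the orbit in Sections \ref{sub:tame} and \ref{sub:remez}. These are assembled in Section \ref{sub:main}.

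\subsection{PCA and orthonormalization}\label{sub:ortho}

The bound of \cite[Proposition 5.7]{ET} has order $\omega^{1/2}$ and depends on the dimension and the condition number. These losses disappear if one uses the Hilbert--Schmidt estimate for Lipschitz functions of symmetric matrices \cite{Kit}.

\begin{proposition}\label{prop:ortho}
If $\omega\leq\sqrt\epsilon/\smin<1-\omega$, then $\W_2(\mu_{\widetilde X},\mu_{\Ot})\leq\omega/(1-\omega)\leq2\omega$.
\end{proposition}

\begin{proof}
By scaling, assume $\smin=1$. Let $\pi$ be an optimal plan between $\mu_\O$ and $\mu_X$, with coordinates $(x,z)$. Define $T,T'\colon\R^n\to L^2(\pi)$ by $Tu=\langle u,x\rangle$ and $T'u=\langle u,z\rangle$, and view them as maps into a common finite-dimensional subspace. Then $T^*T=\Sigma[\mu_\O]$, $T'^*T'=\Sigma[\mu_X]$ and $\|T-T'\|=\omega$. Let
\[
S=\begin{pmatrix}0&T^*\\T&0\end{pmatrix},\qquad S'=\begin{pmatrix}0&T'^*\\T'&0\end{pmatrix},\qquad \psi(t)=\mathrm{sign}(t)\mathbf 1_{|t|>\sqrt\epsilon}.
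\]
An eigenvalue $a$ of $S$ satisfies $a=0$ or $|a|\geq1$. Since $\|S-S'\|_{\mathrm{op}}\leq\omega$, an eigenvalue $b$ of $S'$ satisfies $|b|\leq\omega$ or $|b|\geq1-\omega$. In every case, $|\psi(a)-\psi(b)|\leq|a-b|/(1-\omega)$. With $P_a$ and $P'_b$ the spectral projections,
\[
\|\psi(S)-\psi(S')\|^2=\sum_{a,b}|\psi(a)-\psi(b)|^2\,\mathrm{tr}(P_aP'_b)\leq\frac{\|S-S'\|^2}{(1-\omega)^2}.
\]
The matrices $\psi(S)$ and $\psi(S')$ have the same block form as $S$ and $S'$, with $TM$ and $T'M'$ in place of $T$ and $T'$, where $M=\sqrt{\Sigma[\mu_\O]^+}$ and $M'=\sqrt{\Sigma[\mu_X]^+}\,\Pi^{>\epsilon}$. Therefore $\int\|Mx-M'z\|^2\d\pi=\|TM-T'M'\|^2\leq\omega^2/(1-\omega)^2$.
\end{proof}

\subsection{Rigidity of symmetry groups}\label{sub:rigid}

Working with groups instead of Lie algebras makes a bound on the weights unnecessary.

\begin{proposition}\label{prop:rigid}
Let $\O$ be an orbit of an orthogonal representation, with $R,\Gamma,\tau,\lambda$ as in Section \ref{sub:orbits}. Let $H\in\Cn$ preserve a probability measure $\nu$, and suppose that $\W_2(\nu,\mu_\O)\leq\delta<\lambda\tau/250$. Then there is a $Q\in\SO(n)$ such that
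\[
Q^{-1}HQ\subset\Gamma^0\qquad\text{and}\qquad\|Q-I\|\leq\frac{5\delta}{R\sqrt\lambda}.
\]
If $\nu=\mu_{Hy}$, then $\dH(Hy|\O)\leq11\delta/\sqrt\lambda$. If moreover $\dim H=\dim\Gamma$, then $\dH(Hy,\O)\leq11\delta/\sqrt\lambda$.
\end{proposition}

\begin{proof}
By scaling, assume $R=1$. For $P\in\SO(n)$, let $\rho(P)$ be the geodesic distance from $P$ to $\Gamma\cap\SO(n)$, and let $\Delta(P)=(\int\d(Px,\O)^2\d\mu_\O)^{1/2}$. Both are invariant under right multiplication by $\Gamma\cap\SO(n)$, and $\rho(P)\leq\frac\pi2\|P-I\|$. A shortest geodesic meets $\Gamma$ orthogonally, so $P=e^A\gamma$ with $\gamma\in\Gamma$, $A\in\m$ and $\|A\|=\rho(P)$. Put $r_0=\tau\sqrt\lambda/100$.

\step{First step} (A lower bound on $\Delta$).
Let $P=e^{A_1}\cdots e^{A_j}$, with $A_i\in\m$ and $\sum\|A_i\|\leq a$. Taylor's formula for $t\mapsto e^{tA_1}\cdots e^{tA_j}$ gives
\begin{equation}\label{eq:taylor}
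\|P-I\|\leq a,\qquad\Big\|P-I-\sum A_i\Big\|\leq a^2/2.
\end{equation}
For $x\in\O$, a point $x'\in\O$ nearest to $Px$ satisfies $\|x'-x\|\leq2a$. By \eqref{eq:federer}, $\|\Pi_x(Px-x)\|\leq\d(Px,\O)+2a^2/\tau$. Using \eqref{eq:gap}, \eqref{eq:taylor} and $\tau\leq1$, we obtain
\begin{equation}\label{eq:lower}
\sqrt\lambda\,\Big\|\sum A_i\Big\|\leq\Delta(P)+\frac{5a^2}{2\tau}.
\end{equation}

\step{Second step} ($H$ stays near $\Gamma$).
For $h\in H$, the invariance of $\nu$ gives $\Delta(h)\leq\W_2(h\mu_\O,\mu_\O)\leq2\delta$. If $\rho(h)\leq r_0$, then \eqref{eq:lower} with $j=1$ yields $\frac{39}{40}\sqrt\lambda\,\rho(h)\leq2\delta$, hence
\[
\rho(h)\leq r_1:=\frac{5\delta}{2\sqrt\lambda}<r_0.
\]
Since $H$ is connected and $\rho$ is continuous, $\rho\leq r_1$ on all of $H$.

\step{Third step} (Averaging).
Suppose that $\rho\leq r\leq r_0$ on $H$. Write $h=e^{A(h)}\gamma(h)$ as above, with $A$ a Borel function. For $h,h'\in H$, the product
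\[
e^{-A(hh')}\,e^{A(h)}\,e^{\gamma(h)A(h')\gamma(h)^{-1}}=\gamma(hh')\gamma(h')^{-1}\gamma(h)^{-1}
\]
belongs to $\Gamma$, and its three exponents belong to $\m$. By \eqref{eq:lower} with $a=3r$,
\[
\big\|-A(hh')+A(h)+\gamma(h)A(h')\gamma(h)^{-1}\big\|\leq\frac{45r^2}{2\tau\sqrt\lambda}\leq0.225\,r.
\]
Let $B=\int A\,\d\mu_H$, so that $B\in\m$ and $\|B\|\leq r$. Integration in $h'$ gives $\|-B+A(h)+\gamma(h)B\gamma(h)^{-1}\|\leq0.225\,r$. Since $e^{-B}he^B=e^{-B}e^{A(h)}e^{\gamma(h)B\gamma(h)^{-1}}\gamma(h)$, we deduce from \eqref{eq:taylor} that
\[
\rho(e^{-B}he^B)\leq\frac\pi2\big(0.225\,r+4.5\,r^2\big)\leq\frac r2.
\]
We repeat this with $e^{-B}He^B$, starting from $r=r_1$. This produces matrices $B_j$ with $\|B_j\|\leq2^{-j}r_1$. The product $Q=e^{B_0}e^{B_1}\cdots$ converges, $\|Q-I\|\leq2r_1$, and the connected group $Q^{-1}HQ$ lies in $\Gamma$.

\step{Fourth step} (Orbits).
Let $\nu=\mu_{Hy}$. The set $Q\O$ is $H$-invariant, so $\d(\cdot,Q\O)$ is constant on $Hy$. This constant is at most $\W_2(\nu,Q\mu_\O)\leq6\delta/\sqrt\lambda$, while $\dH(Q\O,\O)\leq5\delta/\sqrt\lambda$. If $\dim H=\dim\Gamma$, then $Q^{-1}HQ=\Gamma^0$. Thus $Q\O$ is an orbit of $H$, and the same constant equals $\dH(Hy,Q\O)$.
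\end{proof}

\subsection{Analytic families near an orbit}\label{sub:tame}

Examples \ref{ex:knots} and \ref{ex:broken} show that Proposition \ref{prop:rigid} cannot give a uniform bound. We now prepare an argument by contradiction, in which orbits may degenerate in any way. Throughout this section we fix $G\in\Cn$, probability measures $\mu_k$ on $G$ that tend weakly to $\mu_G$, and numbers $r_k>0$.

Let $u_k$ be Borel functions defined on a common neighborhood of $g_0\in G$. We say that $u_k=O(r_k)$ \emph{near} $g_0$ if this holds uniformly on some neighborhood independent of $k$. We say that $u_k$ is \emph{often} $O(r_k)$ at $g_0$ if, for every small neighborhood $U$ of $g_0$, there is a $C$ such that
\[
\lim_k\mu_k\{g\in U\mid\|u_k(g)\|\leq Cr_k\}>0.
\]

\begin{lemma}\label{lem:propagation}
Let the $u_k$ be defined on $G$, with $\lim_k\mu_k\{\|u_k\|\leq Cr_k\}>0$ for some $C$. Suppose that $u_k=O(r_k)$ near every point at which it is often $O(r_k)$. Then $u_k=O(r_k)$ uniformly on $G$.
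\end{lemma}

\begin{proof}
Let $\Omega$ be the open set of points near which $u_k=O(r_k)$. It is nonempty, for otherwise $G$ would have a finite cover by neighborhoods on which the displayed limit vanishes for every $C$. If $g_0\in\overline\Omega$, each neighborhood of $g_0$ contains a nonempty open set $U'$ on which $u_k=O(r_k)$, and $\lim\mu_k(U')\geq\mu_G(U')>0$. So $u_k$ is often $O(r_k)$ at $g_0$, and $g_0\in\Omega$. By connectedness $\Omega=G$, and by compactness the bound is uniform.
\end{proof}

A sequence of maps $f_k$ into a real-analytic manifold is \emph{tame} at $g_0$ if $f_k=F(\cdot,p_k)$ on a fixed neighborhood of $g_0$ for almost all $k$, where $F$ is analytic near $(g_0,0)$ in some $G\times\R^q$ and $p_k\to0$. Near $g_0$, such a sequence converges uniformly to its \emph{limit} $F(\cdot,0)$. Convergent sequences of constants are tame, and so are analytic functions of finitely many tame sequences. If $b_k\to b$ in $G$ and $f_k$ is tame at $bg_0$, then $g\mapsto f_k(b_kg)$ is tame at $g_0$.

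A vector-valued sequence is \emph{scaled tame} if it has the form $c_kf_k$, with $f_k$ tame and $c_k$ arbitrary real numbers. Factoring out the largest coefficient shows that this class is stable under sums and under arbitrary sequences of affine maps.

\begin{lemma}\label{lem:division}
If $f_k$ is scaled tame and often $O(r_k)$ at $g_0$, then $f_k/r_k$ is tame at $g_0$. In particular, $f_k=O(r_k)$ near $g_0$.
\end{lemma}

\begin{proof}
In analytic coordinates $t$ centered at $g_0$, write $f_k=c_kF(\cdot,p_k)$ and $F(t,p)=\sum_\beta a_\beta(p)t^\beta$. The ring $\R\{p\}$ of convergent power series is Noetherian. Hence the ideal $\mathcal I$ generated by the coordinates of all the $a_\beta$ is generated by finitely many of these coordinates, say $b=(b_1,\dots,b_j)$. Each coordinate of $F$ belongs to $\mathcal I\,\R\{t,p\}$ modulo every power of the maximal ideal. By Krull's intersection theorem it belongs to $\mathcal I\,\R\{t,p\}$. So $F=\sum_ib_i(p)F_i(t,p)$ near the origin, with $F_i$ analytic.

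If $b(p_k)=0$ for almost all $k$, there is nothing to prove. Otherwise, put $e_k=b(p_k)/\|b(p_k)\|$. Then $f_k=c_k'f_k^*$ for some numbers $c_k'$, where
\[
f_k^*=\frac{F(\cdot,p_k)}{\|b(p_k)\|}=\sum_ie_{k,i}F_i(\cdot,p_k)
\]
is tame. The entries of the unit vector $e_k$ are Taylor coefficients of $f_k^*$, at positions independent of $k$. Therefore the limit $f^*$ is a nonzero analytic germ. On a small closed ball $U$ around $g_0$, the convergence is uniform and the zero set of $f^*$ is $\mu_G$-negligible.

Suppose that $|c_k'|/r_k\to\infty$. For all $C,\zeta>0$ and almost all $k$, the set $U\cap\{\|f_k\|\leq Cr_k\}$ lies in the closed set $U\cap\{\|f^*\|\leq\zeta\}$. By weak convergence, and letting $\zeta\to0$, its $\mu_k$-measure tends to $0$. This contradicts the hypothesis. Hence $c_k'/r_k$ converges, and $f_k/r_k$ is tame.
\end{proof}

The next lemma replaces the usual assumption on the reach. The group is fixed, but the base points may approach singular orbits at any speed.

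\begin{lemma}\label{lem:slice}
Let a compact Lie group $K$, connected or not, act orthogonally on a Euclidean space $V$, and let $y_k\in V$.
\begin{enumerate}
\item[(a)] There are points $y_k'=y_k+O(r_k)$ with the following property. For every $C$ there is a $C'$ such that, for almost all $k$, any two points of $Ky_k'$ at distance at most $Cr_k$ are joined in $Ky_k'$ by a path of length at most $C'r_k$.
\item[(b)] Let $f_k$ be $V$-valued and scaled tame at $g_0$, and suppose that $\d(f_k,Ky_k)$ is often $O(r_k)$ at $g_0$. Then there is a $K$-valued sequence $h_k$, tame at $g_0$, such that $f_k=h_ky_k+O(r_k)$ near $g_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $\dim V$. If $y_k=O(r_k)$, which includes the case $V=0$, take $y_k'=0$ and $h_k=1$, and apply Lemma \ref{lem:division}. Otherwise, divide $y_k$, $f_k$ and $r_k$ by $\|y_k\|$. We may then assume that $r_k\to0$ and that $y_k$ tends to a unit vector $y$.

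\step{Slice coordinates.}
Let $L$ be the stabilizer of $y$, and let $\mathfrak p$ be a complement of its Lie algebra in that of $K$. Let $W$ be the orthogonal complement of $\mathfrak py\oplus\R y$. It is $L$-invariant, and $\dim W<\dim V$. By the inverse function theorem,
\[
\Phi(A,s,v)=e^A(sy+v)
\]
is a bi-Lipschitz analytic diffeomorphism from a neighborhood of $(0,1,0)\in\mathfrak p\times\R\times W$ to a neighborhood of $y$. An element $b\in K$ with $by$ close to $y$ can be written $b=e^Al$, with $A\in\mathfrak p$ small and $l\in L$, and then $b(ty+w)=\Phi(A,t,lw)$. Consequently, there is a constant $C_0$ such that, whenever $(s,v)$ and $(t,w)$ are close to $(1,0)$ and the right-hand side below is small, we have $b=e^Al$ with
\begin{equation}\label{eq:slice}
\|A\|+|s-t|+\|v-lw\|\leq C_0\,\|b(ty+w)-(sy+v)\|.
\end{equation}
Write $y_k=\Phi(B_k,t_k,w_k)$, where $(B_k,t_k,w_k)\to(0,1,0)$.

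\step{Proof of (a).}
Apply the induction hypothesis to $L$, $W$ and $w_k$. It gives points $w_k'$, and we set $y_k'=\Phi(B_k,t_k,w_k')$. Consider two points of $Ky_k'$ at distance at most $Cr_k$. By homogeneity we may take them to be $z=t_ky+w_k'$ and $bz$. By \eqref{eq:slice}, $b=e^Al$ with $\|A\|+\|w_k'-lw_k'\|\leq C_0Cr_k$. The induction hypothesis joins $z$ to $lz$ inside $Lz$ by a path of length $O(r_k)$. We continue with the path $u\mapsto e^{uA}lz$, $u\in[0,1]$, whose length is also $O(r_k)$.

\step{Proof of (b).}
The sequence $f_k$ is often $O(1)$, so it is tame by Lemma \ref{lem:division}. Every neighborhood of $g_0$ contains, for almost all $k$, points where $\d(f_k,Ky_k)=O(r_k)$. Hence the limit $f$ satisfies $f(g_0)\in Ky$. After multiplying by a fixed element of $K$, we assume $f(g_0)=y$. Near $g_0$ we can write $f_k=\Phi(A_k,s_k,v_k)$, with $A_k$, $s_k$ and $v_k$ tame. By \eqref{eq:slice}, both $s_k-t_k$ and $\d(v_k,Lw_k)$ are often $O(r_k)$ at $g_0$. Lemma \ref{lem:division} and the induction hypothesis give, near $g_0$,
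\[
s_k=t_k+O(r_k),\qquad v_k=l_kw_k+O(r_k),
\]
with $l_k$ tame and $L$-valued. The sequence $h_k=e^{A_k}l_ke^{-B_k}$ is tame, and $h_ky_k=e^{A_k}(t_ky+l_kw_k)=f_k+O(r_k)$.
\end{proof}

\subsection{A Remez inequality for orbits}\label{sub:remez}

The matrix $M$ in the next statement allows the first orbit to be non-orthogonal.

\begin{theorem}\label{th:remez}
For every $n\geq1$ and $\alpha\in(0,1]$ there is a constant $C(n,\alpha)$ with the following property. Let $G,H\in\Cn$, let $x,y\in\R^n$, let $M$ be an $n\times n$ matrix, and let $r>0$. Then
\[
\mu_G\{g\in G\mid\d(Mgx,Hy)\leq r\}\geq\alpha\quad\Longrightarrow\quad\dH(MGx\,|\,Hy)\leq C(n,\alpha)\,r.
\]
\end{theorem}

\begin{proof}
Suppose that this fails for some $n$ and $\alpha$. We get groups $G_k$ and $H_k$, maps $f_k(g)=M_kgx_k$, points $y_k$ and numbers $r_k>0$ such that, with $\mu_k=\mu_{G_k}$,
\[
E_k=\{g\in G_k\mid\d(f_k(g),H_ky_k)\leq r_k\}
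\]
has $\mu_k$-measure at least $\alpha$, while $\d(f_k(g_k),H_ky_k)/r_k\to\infty$ for some $g_k\in G_k$. Conjugations can be absorbed into $M_k$, $x_k$ and $y_k$. By Lemma \ref{lem:equi}, we may assume that a group $G$ contains the $G_k$, with $\mu_k\to\mu_G$, and that a group $K$ envelops the $H_k$. The maps $f_k$ are defined on all of $G$, and are scaled tame at every point.

\step{First step} (Distance to the orbit of the envelope).
Let $Y_k=Ky_k$. The function $\d(f_k,Y_k)$ is at most $r_k$ on $E_k$. By Lemma \ref{lem:slice}(b) and Lemma \ref{lem:propagation}, it is $O(r_k)$ uniformly on $G$. Lemma \ref{lem:slice}(b) therefore applies at every point of $G$.

Moving $y_k$ by $O(r_k)$ changes all the distances considered by $O(r_k)$. So we may assume that $Y_k$ has the property of Lemma \ref{lem:slice}(a), keeping the same sets $E_k$. Let $\pi_k(g)$ be a point of $Y_k$ nearest to $f_k(g)$, chosen in a Borel way. Then $\pi_k=f_k+O(r_k)$ on $G$. Near each point of $G$, we have $\pi_k=h_ky_k+O(r_k)$ with $h_k$ tame.

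\step{Second step} (Reduction to one angle).
Let $K_{y_k}$ be the stabilizer of $y_k$. The closed subgroup $H_kK_{y_k}$ contains $[K,K]$, so $T_k=K/H_kK_{y_k}$ is a torus. The natural map $q_k\colon Y_k\to T_k$ is $K$-equivariant, and its fiber over $0$ is $H_ky_k$. Give $T_k$ the flat metric obtained from the quotient norm under the differential of $q_k$ at $y_k$. By equivariance, $q_k$ is a Riemannian submersion. Lifting geodesics gives
\[
\d(z,H_ky_k)\leq\d(q_k(z),0)\qquad(z\in Y_k),
\]
so that $\d(q_k\pi_k(g_k),0)/r_k\to\infty$. Let $\chi_k$ be the character that Lemma \ref{lem:hastad} provides for the point $q_k\pi_k(g_k)$, and set
\[
\theta_k=\chi_k\circ q_k\circ\pi_k\colon G\to\T,\qquad\eta_k=\Lip(\chi_k)\,r_k.
\]
The map $q_k$ does not increase lengths. By Lemma \ref{lem:slice}(a), $\chi_k\circ q_k$ thus sends points of $Y_k$ at distance $O(r_k)$ to points at distance $O(\eta_k)$. We obtain four properties.
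\begin{enumerate}
\item[(i)] $|\theta_k(g_k)|_\T/\eta_k\to\infty$. In particular, $\eta_k\to0$.
\item[(ii)] $|\theta_k|_\T=O(\eta_k)$ uniformly on $E_k$.
\item[(iii)] $|\theta_k(ag)-\theta_k(g)|_\T=O(\eta_k)$ uniformly for $g\in G$ and $a$ in a neighborhood of the identity, which may depend on $k$.
\item[(iv)] Near each $g_0\in G$, $\theta_k=\varphi_k+O(\eta_k)$ modulo $1$, where $\varphi_k$ is real-valued and scaled tame at $g_0$.
\end{enumerate}
Property (iii) follows from the uniform continuity of each $f_k$. For (iv), view $\chi_k$ as a character of $K$, and write $h_k=h_k(g_0)e^{A_k}$ with $A_k$ tame. Then $\chi_k(h_k)=\chi_k(h_k(g_0))+\d\chi_k(A_k)$ modulo $1$, which is an affine function of $A_k$.

\step{Third step} (A translation of intermediate size).
The functions $\varphi_k$ may cross many integers, so we cannot apply Lemma \ref{lem:division} to them. We pass to differences. For $a\in G$, let
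\[
\ell_k(a)=\sup_{g\in G}|\theta_k(ag)-\theta_k(g)|_\T.
\]
Then $\ell_k(1)=0$, $\ell_k(a^{-1})=\ell_k(a)$ and $\ell_k(aa')\leq\ell_k(a)+\ell_k(a')$. By (i) and (ii), the number $D_k=\sup_{G_k}\ell_k\leq1/2$ satisfies $D_k/\eta_k\to\infty$. Put $\zeta_k=\sqrt{D_k\eta_k}$, so that $\zeta_k\to0$, $\zeta_k/\eta_k\to\infty$ and $D_k/\zeta_k\to\infty$. Let $J=\lceil2/\alpha\rceil$.

Since $G_k$ is connected, each of its points is reached from the identity by arbitrarily small steps inside $G_k$. By (iii), $\ell_k$ changes by $O(\eta_k)$ at each step. Hence there are $a_{k,1},\dots,a_{k,J}\in G_k$ with
\[
\ell_k(a_{k,j})=j\zeta_k+O(\eta_k).
\]
The $\mu_k$-measures of the $J$ sets $a_{k,j}^{-1}E_k$ add up to at least $2$. By Bonferroni's inequality, two of these sets, with indices $i\neq j$, meet in measure at least $1/J^2$. The element $b_k=a_{k,i}a_{k,j}^{-1}$ then satisfies
\begin{equation}\label{eq:translation}
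\mu_k\{g\in E_k\mid b_kg\in E_k\}\geq1/J^2\qquad\text{and}\qquad\zeta_k/2\leq\ell_k(b_k)\leq3J\zeta_k.
\end{equation}

\step{Fourth step} (Contradiction).
Let $u_k(g)=|\theta_k(b_kg)-\theta_k(g)|_\T$. By \eqref{eq:translation} and (ii), $u_k$ tends to $0$ uniformly on $G$, and $u_k=O(\eta_k)$ on a set of $\mu_k$-measure at least $1/J^2$. Fix $g_0\in G$ and let $b=\lim b_k$. Property (iv), used at $g_0$ and at $bg_0$, gives a scaled tame sequence $\psi_k$ such that
\[
\theta_k(b_kg)-\theta_k(g)=\psi_k(g)+O(\eta_k)\pmod 1
\]
on a connected neighborhood of $g_0$. There, for almost all $k$, the continuous function $\psi_k$ stays within $1/4$ of $\Z$, hence within $1/4$ of a single integer. After this integer is subtracted, $\psi_k$ is still scaled tame, and $|\psi_k|=u_k+O(\eta_k)$.

We now use Lemmas \ref{lem:division} and \ref{lem:propagation} with $\eta_k$ in place of $r_k$. By the first, if $u_k$ is often $O(\eta_k)$ at $g_0$, then $u_k=O(\eta_k)$ near $g_0$. By the second, $\ell_k(b_k)=\sup_Gu_k=O(\eta_k)$. This contradicts \eqref{eq:translation}.
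\end{proof}

\begin{corollary}\label{cor:HW}
If $\O$ and $\O'$ are orbits of any two groups in $\Cn$, then
\[
\dH(\O,\O')\leq2\,C(n,1/2)\,\W_1(\mu_\O,\mu_{\O'}).
\]
\end{corollary}

\begin{proof}
We have $\int\d(x,\O')\,\d\mu_\O(x)\leq\W_1(\mu_\O,\mu_{\O'})$. By Markov's inequality, Theorem \ref{th:remez} applies with $\alpha=1/2$ and any $r>2\W_1(\mu_\O,\mu_{\O'})$. Then exchange the two orbits.
\end{proof}

\subsection{Consistency of the algorithm}\label{sub:main}

We state the main theorem for an arbitrary candidate orbit, in terms of its score. It therefore covers approximate minimizers too.

\begin{theorem}\label{th:main}
In the model of Section \ref{sec:algo}, suppose that $\omega<1/2$, and perform Step 1 with $\omega\leq\sqrt\epsilon/\smin<1-\omega$. Let $m$ be the dimension of the span of $\O$, and let $\Gamma$, $\tau$ and $\lambda$ be the symmetry group, reach and gap of $\Ot$. For $H\in\Cn$ and $y\in\R^n$, put
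\[
\Oh=Hy\qquad\text{and}\qquad\delta=s(H,y)+2\omega.
\]
The output of Step 2 has $\delta\leq4\omega$. If $s_0\geq2\omega$, then Step 2' has an output, and $\delta\leq2s_0$ for it. For every pair $(H,y)$, the following hold.
\begin{itemize}
\item \textbf{Reconstruction.} With a constant $C_n$ depending only on $n$,
\[
\W_2(\mu_{\Oh},\mu_{\Ot})\leq\delta\qquad\text{and}\qquad\dH(\Oh,\Ot)\leq C_n\delta.
\]
\item \textbf{General case.} If $\delta<\lambda\tau/250$, there is a $Q\in\SO(n)$ such that
\[
Q^{-1}HQ\subset\Gamma^0,\qquad\|Q-I\|\leq\frac{5\delta}{\sqrt{m\lambda}},\qquad\dH(\Oh|\Ot)\leq\frac{11\delta}{\sqrt\lambda}.
\]
\item \textbf{Transitive case.} Suppose that $\delta<\lambda\tau/250$, that $\phi$ is almost-faithful with $\dim\sym(\O)=\dim G$, and that $H$ is the image of an almost-faithful representation $\widehat\phi$ of $G$. Then $Q^{-1}HQ=\Gamma^0$, the representation $\widehat\phi$ is orbit-equivalent to $\phi$, and $\dH(\Oh,\Ot)\leq11\delta/\sqrt\lambda$.
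\item \textbf{Unknown group.} If $(H,y)$ is the output of Step 2' with $2\omega\leq s_0<\lambda\tau/500$, then $Q^{-1}HQ=\Gamma^0$ and $\dH(\Oh,\Ot)\leq11\delta/\sqrt\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:ortho}, $\W_2(\mu_{\widetilde X},\mu_{\Ot})\leq2\omega$. Let $x\in\Ot$. Both $\widetilde\phi(G)$ and $\Gamma^0$ act transitively and isometrically on $\Ot$, so they induce the same uniform measure. Hence the pairs $(\widetilde\phi(G),x)$ and $(\Gamma^0,x)$ have score at most $2\omega$, which proves the claims on Steps 2 and 2'.

The Wasserstein bound is the triangle inequality. The Hausdorff bound follows from Corollary \ref{cor:HW} and $\W_1\leq\W_2$. The general case is Proposition \ref{prop:rigid}, with $R=\sqrt m$.

In the transitive case, $\sym(\O)$ is the Lie algebra of $\phi(G)$, so its elements have imaginary spectrum. Then $\O$ spans $\R^n$, for otherwise $\sym(\O)$ would contain a nonzero projection vanishing on $\O$. Thus $\sym(\Ot)$ is conjugate to $\sym(\O)$, and $\Gamma^0=\widetilde\phi(G)$ has the dimension of $H$. It follows that $Q^{-1}HQ=\widetilde\phi(G)$, and Proposition \ref{prop:rigid} gives the symmetric bound.

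In the last case, $\delta<\lambda\tau/250$, and $\dim H\geq\dim\Gamma^0$ by maximality. So the inclusion $Q^{-1}HQ\subset\Gamma^0$ is an equality, and we conclude in the same way.
\end{proof}

\begin{remark}[Comparison of the hypotheses]
In the notation of \cite[Theorem 5.22]{ET}, it is required that $\widetilde\omega\leq(\gamma/(6\rho)^2)^{l+1}$. There, $\widetilde\omega\geq\omega$ and $\rho\geq288/\min(1,\tau)$, and $\gamma\leq\lambda^2/(2^{11/2}\rho)$ when the rigidity constant is finite. For orbits that span $\R^n$, this forces $\omega\leq(10^{-10}\lambda^2\min(1,\tau)^3)^{l+1}$. Step 2 needs only $\omega<\lambda\tau/1000$ to identify the type. Theorem \ref{th:main} also applies to the orbit returned by \texttt{LieDetect} itself, and converts its score into a guarantee.
\end{remark}

\begin{remark}[Optimality]
The linear rate cannot be improved by any method. Take an orthonormalized orbit $\O$ with $\m\neq0$, and a nonzero $A\in\m$. By \eqref{eq:lower}, both the Hausdorff and the Wasserstein distances between $\O$ and $e^{tA}\O$ have exact order $t$ as $t\to0^+$. A point cloud with $\W_2(\mu_X,\mu_\O)\leq t$ has $\omega=O(t)$ for both orbits.

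The constant of Corollary \ref{cor:HW} is at least $\sqrt n$ for $n\geq3$, since the unit sphere and an equator satisfy $\dH=\sqrt2$ and $\W_2\leq\sqrt{2/n}$. Lastly, in Example \ref{ex:knots}, the torus lies at distance less than $72\lambda\tau$ from $\O_q$, whose symmetry group has dimension one. So the constant $1/250$ in Proposition \ref{prop:rigid} cannot be replaced with $72$, however small the reach is.
\end{remark}

\section{Applications}\label{sec:appli}

A cloud of $N$ points has $\omega\geq cN^{-1/l}$, which limits any guarantee expressed through $\omega$. Theorem \ref{th:remez} needs much less than Wasserstein closeness, and so it escapes this limit.

\subsection{Reconstruction from few samples}

For $n\geq2$ and $\kappa\geq1$, let $\Orb(n,\kappa)$ be the family of sets $MHy$, where $H\in\Cn$, $\|y\|\leq1$, and $M$ has its singular values in $[1/\kappa,1]$. Up to scaling, every orbit of a compact connected group belongs to such a family. Applying Theorem \ref{th:remez} after a linear change of variables, we get, for $\O,\O'\in\Orb(n,\kappa)$,
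\begin{equation}\label{eq:remezkappa}
\mu_\O\big((\O')^r\big)\geq\alpha\quad\Longrightarrow\quad\dH(\O|\O')\leq\kappa\,C(n,\alpha)\,r.
\end{equation}

\begin{lemma}\label{lem:net}
For $\sigma\in(0,1)$, the family $\Orb(n,\kappa)$ has a $\sigma$-net for $\dH$ with at most $c_n\sigma^{-2n^2}$ elements, where $c_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Absorbing a conjugation into $M$ and $y$, we write $H=ST$ with $T\subset Z$, as in Lemma \ref{lem:finite}. The torus $Z$ has dimension at most $n/2$, and the Frobenius norm makes it flat. Consider the characters of $Z$ that vanish on $T$ and have Lipschitz constant at most $2(6n^2+1)/\sigma$. Let $T'\supset T$ be the identity component of their common kernel.

For $t\in T'\setminus T$, Lemma \ref{lem:hastad} applied to $Z/T$ gives a character that does not vanish at $t$. Its Lipschitz constant must then exceed the above bound, whence $\d(t,T)\leq\sigma/4$. So replacing $T$ with $T'$ moves the orbit by at most $\sigma/4$. The torus $T'$ is determined by at most $n/2$ independent characters, each chosen among $O(\sigma^{-n/2})$. Discretizing $M$ and $y$ at scale $\sigma/4$ leaves $O(\sigma^{-n^2/4-n^2-n})$ orbits, and $5n^2/4+n\leq2n^2$.
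\end{proof}

Let $\mathcal N(\O)$ be the least number of closed balls of radius $\sigma$, centered on $\O$, that cover $\O$. Given points $z_1,\dots,z_N$, call an orbit of $\Orb(n,\kappa)$ \emph{admissible} if at least $3N/4$ of the points lie within distance $\sigma$ of it. We select an admissible orbit $\Oh$ for which $\mathcal N(\Oh)$ is smallest.

\begin{theorem}\label{th:sampling}
Let $\O\in\Orb(n,\kappa)$, $\sigma\in(0,1)$ and $\beta\geq1$. Let $x_1,\dots,x_N$ be independent samples of a probability measure $P\leq\beta\mu_\O$. Let $z_1,\dots,z_N$ be any points such that $\|z_i-x_i\|\leq\sigma$ for at least $3N/4$ indices. Then, with probability at least $1-c_n\sigma^{-2n^2}2^{-N}$,
\[
\dH(\Oh,\O)\leq C\sigma,
\]
where $C$ depends only on $n$, $\kappa$ and $\beta$.
\end{theorem}

\begin{proof}
A set of $P$-measure at most $1/16$ contains $N/2$ or more of the $x_i$ with probability at most $2^N16^{-N/2}=2^{-N}$. We apply this to the $3\sigma$-neighborhoods of the orbits in the net of Lemma \ref{lem:net}. With the stated probability, each of these neighborhoods that contains at least $N/2$ samples has $P$-measure greater than $1/16$.

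The orbit $\O$ is admissible, so $\Oh$ exists and $\mathcal N(\Oh)\leq\mathcal N(\O)$. At least $N/2$ of the $x_i$ lie in $\Oh^{2\sigma}$. Comparing $\Oh$ with its neighbor in the net gives $\mu_\O(\Oh^{4\sigma})\geq1/(16\beta)$. By \eqref{eq:remezkappa}, $\dH(\O|\Oh)\leq C_1\sigma$, with $C_1=4\kappa\,C(n,1/(16\beta))$.

For the other direction, note that some ball of radius $\sigma$ centered on $\Oh$ has $\mu_{\Oh}$-measure at least $1/\mathcal N(\O)$. The group of $\Oh$ acts transitively on it by measure-preserving $\kappa$-Lipschitz maps. So the same bound holds for every ball of radius $\kappa\sigma$ centered on $\Oh$, and hence for every ball of radius $r=(C_1+\kappa)\sigma$ centered on $\O$. Take a maximal disjoint family of the latter balls, say with $p$ members. The doubled balls cover $\O$, so a volume comparison gives $\mathcal N(\O)\leq C_2\,p$, with $C_2=(1+4r/\sigma)^n$. Therefore $\mu_{\Oh}(\O^r)\geq1/C_2$, and \eqref{eq:remezkappa} bounds $\dH(\Oh|\O)$ by a multiple of $\sigma$.
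\end{proof}

\begin{remark}
For noiseless samples, the choice $\sigma=2^{-N/(4n^2)}$ gives an error $O(2^{-N/(4n^2)})$ with probability at least $1-c_n2^{-N/2}$, uniformly over $\Orb(n,\kappa)$. The measure $P$ may be supported on any subset of $\O$ of measure $1/\beta$, so the estimator also recovers parts of the orbit that were never sampled.
\end{remark}

\subsection{A lower bound on the sample size}

In Theorem \ref{th:sampling}, $O(\log(1/\sigma))$ samples give an error $O(\sigma)$. The next result shows that this order is necessary. Its proof uses Le Cam's method with a mixture \cite[Chapter 2]{Tsy}.

\begin{proposition}\label{prop:lower}
Let $N\geq1$ and $\sigma\in(0,1)$. For every estimator, there are an orbit $\O\in\Orb(4,1)$ and a noise bounded by $\sigma$ such that, from $N$ noisy samples of $\mu_\O$, the Hausdorff error is at least $\sigma^{1-1/(N+1)}/16$ with probability at least $3/8$.
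\end{proposition}

\begin{proof}
Let $\O_\infty=\{(e^{2\pi is},e^{2\pi it})/\sqrt2\mid s,t\in\T\}$. In these coordinates, the knot $\O_q$ has equation $t=qs$. Put $a=\sigma^{1/(N+1)}$ and $J=\lceil4a^{-N}\rceil$, and let $J<q\leq2J$. To a uniform point of $\O_q$, add in the coordinate $s$ a uniform noise in $[-a/(2q),a/(2q)]$. The point moves by at most $\pi a/(\sqrt2q)\leq\sigma$, and becomes uniform in the band $B_q=\{|qs-t|_\T\leq a/2\}$.

These bands have measure $a$. They are pairwise independent, because $(s,t)\mapsto(qs-t,q's-t)$ preserves the Haar measure when $q\neq q'$. For a uniformly chosen $q$, the $N$ observations have density $J^{-1}\sum_qa^{-N}\mathbf 1_{B_q\times\dots\times B_q}$ with respect to $\mu_{\O_\infty}^{\otimes N}$. This density has variance $(a^{-N}-1)/J\leq1/4$, so the two laws are at total variation distance at most $1/4$.

A point with $qs-t=1/2$ differs from each point of $\O_q$ by at least $1/(2q+2)$ in one coordinate. Hence $\dH(\O_q,\O_\infty)\geq\sqrt2/(q+1)\geq a^N/8$. Consider the test that selects $\O_\infty$ when the estimate lies at distance less than $a^N/16$ from it. Its two error probabilities add up to at least $3/4$, and each of its errors implies a Hausdorff error of at least $a^N/16$.
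\end{proof}

\section{Conclusion}

An orbit of a compact connected group can be reconstructed with an error proportional to that of the data, with no assumption on its geometry. The reach and the gap are needed only to identify the group exactly. Three questions remain. The first is whether $C_n$ can be taken polynomial in $n$. The second is whether the threshold $\lambda\tau$ can be raised to order $\sqrt\lambda\,\tau$. The third is whether a score of order $\omega$ can be reached in time polynomial in $n$. By Theorem \ref{th:main}, any procedure that does so inherits the linear reconstruction bounds.

\appendix
\section{Additional comments}\label{app:examples}

\subsection{Computations for Example \ref{ex:knots}}

The bound $\lambda\geq1/8$ is computed in \cite[Remark 5.10]{ET}. The group $\Gamma$ acts faithfully by isometries on a closed curve, so it has dimension one. Adding to the first angle a uniform variable in $[-\pi/q,\pi/q]$ transports $\mu_{\O_q}$ to the uniform measure of the torus, and moves points by less than $3/q$.

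By \cite[Theorem 4.18]{Fed}, the reach is the largest $\tau$ for which \eqref{eq:federer} holds. Let $x(t)=(e^{it},e^{iqt})/\sqrt2$ and $v=x(t)-x(0)$. If $|t|\leq\pi/q$, then $\|v\|\geq\sqrt2\,q|t|/\pi$ and $\|\Pi_{x(0)}v\|\leq q^2t^2/2$, so \eqref{eq:federer} holds with $2/\pi^2$. If $\pi/q\leq|t|\leq\pi$, then $\|v\|\geq\sqrt2/q$, so it holds with $1/(\sqrt2\,q)$. Both numbers are at least $1/(3q)$.

\subsection{Computations for Example \ref{ex:broken}}

Let the unit quaternions act on $\mathbb H$ by left multiplication, and on traceless symmetric $3\times3$ matrices through $\SO(3)$. Let $S_t$ be the positive multiple of $\mathrm{diag}(2,-1+t,-1-t)$ of norm $\sqrt5$, and let $\O_t$ be the orbit of $x_t=(2,S_t)$. It is free, and its covariance is the identity by Schur's lemma.

The skew-symmetric maps that commute with the action are the $A_u(z,S)=(zu,0)$, with $u$ an imaginary quaternion. The tangent space at $x_t$ consists of the vectors $(2u,[\mathrm{ad}_u,S_t])$. For $0<t\leq1$ the eigenvalues of $S_t$ are distinct, so $A_ux_t=(2u,0)$ is tangent only when $u=0$. The orthogonal projection of $A_i$ on the Lie algebra of $\Gamma$ commutes with the action, and therefore vanishes. Thus $A_i\in\m$. On the other hand, $\mathrm{ad}_i$ commutes with $S_0$, so the normal part of $A_ix_t$ has norm $O(t)$. By equivariance the same holds at every point of $\O_t$, and \eqref{eq:gap} gives $\lambda=O(t^2)$.

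\end{document}
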